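\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rd}{\mathbb{R}^d}

\title{Time-consistent selection from the value multifunction of a finite state mean field game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the maximal value multifunction of a continuous-time finite state mean field game can be discarded in a time-consistent way. A selection rule keeps a nonempty set of values at each position of each smooth game, respects its choice along solutions, and ignores past data. With at least four states, a closed part of the graph of the value multifunction at the initial time is kept by some rule if and only if it contains a connected component of nonzero degree of the graph over the interior of the simplex. With three states it must still contain a component, but the degree can be zero. With two states there is a single-valued rule. We also find the transition graphs that guarantee a single-valued time-consistent value function for an individual game. If all transitions occur between the same two states, such a function exists without smoothness, monotonicity or strict convexity. Every other graph carries a smooth game that has none, even if the flow of distributions may be random.

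\medskip
\noindent\textbf{MSC:} 49N80, 91A16, 60J27, 93B05, 57R52.
\end{abstract}

\section{Introduction}
Mean field games, due to Lasry, Lions~\cite{LL} and Huang, Malham\'e, Caines~\cite{HMC}, describe equilibria in a continuum of identical players. We deal with the continuous-time finite state model~\cite{GMS}. Without monotonicity, such a game can have many solutions with the same initial data. For this reason Averboukh~\cite{Av} studied value multifunctions, which assign a set of equilibrium values to each initial position. He described the maximal one as an attainability set, and showed that a smooth solution of the master equation yields a single-valued one. Viability and dynamic programming for sets of equilibrium values are also the subject of~\cite{Av0},~\cite{AM},~\cite{IZ}.

Time-consistent ways to choose one value are known under structural assumptions. Mou and Zhang~\cite{MZ} proved the flow property of the extremal equilibria of games that are monotone with respect to a partial order. In potential games one can choose the optimizers of the associated control problem~\cite{CD}. For particular two-state models the choice is made by the entropy solution of a conservation law~\cite{BZ},~\cite{CDFP}. Refinements of trembling-hand type were proposed in~\cite{CDZ},~\cite{Gr}.

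Here we ask what can be selected when no such structure is available. First, we consider rules that apply to all smooth games with $d$ states and do not depend on past data. For $d\geq 3$, we show that a closed set of initial positions and values can be kept by a rule exactly when no compactly supported isotopy separates it from a vertical fiber. For $d\geq 4$, this means that the set contains a whole connected component of nonzero degree of the graph of the maximal value multifunction over the interior of the simplex. For $d=3$, a whole component is still necessary, but the Whitehead link gives a game in which a component of degree zero suffices. In particular, if $d\geq 3$ and the graph over the interior is connected, no rule can reject a nonempty open part of it, whether for instability or for low payoffs. These results use the full model of~\cite{Av}, where the rates depend on time and on the distribution. They do not concern rules defined on narrower classes of games.

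Second, we consider an individual game and look for a single-valued time-consistent value function, continuous or not. Under the assumptions of~\cite{Av} alone, it exists whenever all transitions occur between the same two states. For any other set of admissible transitions we construct a smooth game without such a function. The example persists if the flow of distributions may be random, as in the weak equilibria of Lacker~\cite{La}, with the value right-continuous along the flow.

The closest analogues of the first group of results that we know concern finite games. There, consistency with respect to the set of players excludes proper refinements of Nash equilibrium~\cite{NPRV}, while components of nonzero index are characterized by a robustness property~\cite{GW}. Our components lie in the graph over all initial distributions, so they join solutions that are isolated for a fixed initial distribution. The exceptional case $d=3$ resembles the exceptional role of surfaces in Nielsen fixed point theory~\cite{Ji}. The main tool is an approximate controllability statement on a group of diffeomorphisms, in the spirit of~\cite{AC}.

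Section~\ref{sect:setting} introduces the games and the selection rules. The isotopy criterion is proved in Section~\ref{sect:unavoidable} and applied to components in Section~\ref{sect:sheets}. Section~\ref{sect:function} deals with single-valued value functions. The controllability statement is proved in the Appendix.

\section{Problem setting}\label{sect:setting}
\subsection{Games and characteristics}
Let $\Sigma^d$ be the simplex of probability row-vectors on $\{1,\ldots,d\}$, with vertices $e^1,\ldots,e^d$, relative interior $\Sigma^\circ$ and barycenter $\bar m$. A game on $[0,T]$ is given by a control set $U$, a Kolmogorov matrix $Q(t,m,u)$, a running reward $g(t,i,m,u)$ and a terminal reward $\sigma(m)\in\rd$. As in~\cite{Av}, we assume that
\begin{itemize}
\item[(C1)] $U$ is a compact metric space;
\item[(C2)] $Q$, $g$ and $\sigma$ are continuous;
\item[(C3)] $Q$ and $g$ are Lipschitz in $m$ with a constant independent of $(t,u)$.
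\end{itemize}
We also consider other time intervals, and we let $U$, $Q$, $g$ switch at finitely many times. The switches are only a convenience, see Remark~\ref{rem:continuous}. The Hamiltonian $H$ is the column with the entries
\[H_i(t,m,\phi)\triangleq\max_{u\in U}\Bigl[\sum_{j=1}^dQ_{i,j}(t,m,u)\phi_j+g(t,i,m,u)\Bigr].\]
A game is \emph{smooth} if $H$ and $\sigma$ are infinitely differentiable in $(m,\phi)$, with derivatives jointly continuous on each closed period between switches.

A \emph{characteristic} is an absolutely continuous pair $(m(\cdot),\phi(\cdot))$ with values in $\Sigma^d\times\rd$ such that, almost everywhere,
\begin{equation}\label{eq:char}
\dot m\in\partial_\phi\bigl[mH(t,m,\phi)\bigr],\qquad \dot\phi=-H(t,m,\phi).
\end{equation}
The subdifferential consists of the vectors $mQ$ produced by optimal relaxed controls. Hence, by Filippov's lemma, the solutions of the game in the sense of~\cite{Av} are the characteristics with $\phi(T)=\sigma(m(T))$. At least one solution starts from every position~\cite[Section 3]{Av}. The maximal value multifunction is
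\[\mathcal{W}(s,\mu)\triangleq\{\phi(s):(m(\cdot),\phi(\cdot))\text{ is a solution on }[s,T],\ m(s)=\mu\}.\]

Let $E$ be the hyperplane of vectors with zero sum of coordinates; in $E$ we identify rows and columns. Let $\Pi$ be the orthogonal projection onto $E$. The Hamiltonian does not change if the same constant is added to all $\phi_i$. Therefore, (\ref{eq:char}) induces a system for $(m,p)$, $p\triangleq\Pi\phi$, whose trajectories we also call characteristics. Put
\[Z\triangleq\Sigma^d\times E,\qquad Z^\circ\triangleq\Sigma^\circ\times E,\qquad\pi(m,p)\triangleq m,\qquad L_\mu\triangleq\{\mu\}\times E.\]
Since $Q$ and $g$ are bounded, characteristics satisfy
\begin{equation}\label{ineq:apriori}
\dot m_i\geq -Cm_i,\qquad \|\dot p\|\leq C(1+\|p\|).
\end{equation}
The graph of $\mathcal{W}(0,\cdot)$ is represented by the compact set
\[\Gamma\triangleq\{(\mu,\Pi\psi):\mu\in\Sigma^d,\ \psi\in\mathcal{W}(0,\mu)\}.\]
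In a smooth game a point of $\Gamma$ determines the whole solution.

\subsection{Selection rules}
\begin{definition}\label{def:consistent}
A multifunction $\mathcal{V}:[0,T]\times\Sigma^d\rightrightarrows\rd$ with nonempty values is \emph{consistent} if, whenever $\psi\in\mathcal{V}(s,\mu)$, there is a solution on $[s,T]$ with $m(s)=\mu$, $\phi(s)=\psi$ and $\phi(t)\in\mathcal{V}(t,m(t))$ for all $t\in[s,T]$. A single-valued consistent multifunction is called a \emph{value function}.
\end{definition}

\begin{definition}
A \emph{selection rule} assigns a consistent multifunction $\mathcal{V}_{\mathcal{G}}$ to every smooth game $\mathcal{G}$ with $d$ states, on any time interval, so that $\mathcal{V}_{\mathcal{G}}(t,\cdot)$ depends only on $\sigma$ and on the restriction of $H$ to the times after $t$. The \emph{trace} of the rule on a game $\mathcal{G}$ on $[0,T]$ is the set $\{(\mu,\Pi\psi):\psi\in\mathcal{V}_{\mathcal{G}}(0,\mu)\}\subset\Gamma$.
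\end{definition}

Thus, $\mathcal{W}$ is a rule, and its trace is $\Gamma$. To find the other traces, we extend the game into the past. A \emph{prelude} is a triple $(U,Q,g)$ with a smooth Hamiltonian on an interval $[a,0]$, $a\leq 0$.

\begin{definition}
A set $V\subset Z$ is \emph{unavoidable} if, for every prelude and every $\mu\in\Sigma^d$, some characteristic of the prelude satisfies $m(a)=\mu$ and $(m(0),p(0))\in V$.
\end{definition}

\begin{proposition}\label{prop:trace}
Let $\mathcal{G}$ be a smooth game on $[0,T]$. A set $V\subset\Gamma$ is the trace of a selection rule if and only if it is unavoidable.
\end{proposition}
\begin{proof}
Apply a rule to the game formed by a prelude followed by $\mathcal{G}$. Definition~\ref{def:consistent} gives a solution from $(a,\mu)$ with $\phi(0)\in\mathcal{V}_{\mathcal{G}}(0,m(0))$. Hence the trace is unavoidable.

Conversely, let $V$ be unavoidable. If a game agrees with $\mathcal{G}$ after time $0$ and $s\leq0$, keep at $(s,\mu)$ the values of the solutions with $(m(0),p(0))\in V$. In all other cases keep $\mathcal{W}(s,\mu)$. These sets are nonempty, because a characteristic ending in $\Gamma$ continues to a solution after a constant is added to $\phi$. The restriction of a kept solution to a later interval is kept. So we have defined a rule with the trace $V$.
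\end{proof}

\section{Geometric description of unavoidable sets}\label{sect:unavoidable}
Denote by $\mathcal{D}$ the group of flow maps of compactly supported vector fields on $Z^\circ$ that are smooth in space and, together with their spatial derivatives, piecewise continuous in time. We extend these maps to $Z$ by the identity. Call $V\subset Z$ \emph{displaceable} if $\Psi(L_\mu)\cap V=\varnothing$ for some $\Psi\in\mathcal{D}$ and $\mu\in\Sigma^\circ$.

\begin{theorem}\label{th:displace}
Let $d\geq3$. A compact set $V\subset Z$ is unavoidable if and only if it is not displaceable.
\end{theorem}

We say that a diffeomorphism $\Theta$ of $Z$ is \emph{realizable} if there are a prelude and a number $c>0$ such that each point of $Z$ is the endpoint of a characteristic on $[a,0]$, and
\[\Theta(m(0),p(0))=(m(a),c\,p(a))\]
along each characteristic. The proof of the theorem uses the next lemma, which is established in the Appendix.

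\begin{lemma}\label{lm:approx}
Let $d\geq3$. Every $\Psi\in\mathcal{D}$ is a limit of realizable diffeomorphisms in the sense of $C^1$ convergence on compact subsets of $Z$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:displace}]
Let $\Psi(L_\mu)\cap V=\varnothing$. Then $\pi\circ\Psi^{-1}$ omits the value $\mu$ on the compact set $V$. By Lemma~\ref{lm:approx}, so does $\pi\circ\Theta$ for some realizable $\Theta$. No characteristic of the corresponding prelude leads from $\mu$ to $V$.

Conversely, assume that for some prelude no characteristic leads from $\mu$ to $V$. By~(\ref{ineq:apriori}) and compactness, the initial distributions from which $V$ can be reached form a closed set. So we may take $\mu\in\Sigma^\circ$. Let $X_t$ be the characteristic vector field of the prelude, and let $\chi:Z^\circ\to[0,1]$ be smooth with compact support. The trajectories of $\chi X_t$ satisfy~(\ref{ineq:apriori}) as well. Therefore, those that start on $L_\mu$ and end in $V$ remain in a compact subset of $Z^\circ$ that does not depend on $\chi$. Choose $\chi=1$ on this subset. Such a trajectory is then a characteristic, so it does not exist. The flow map $\Psi$ of $\chi X_t$ from $a$ to $0$ satisfies $\Psi(L_\mu)\cap V=\varnothing$.
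\end{proof}

\begin{remark}\label{rem:continuous}
A displaceable compact set $V\subset\Gamma$ can also be avoided by an extension of the game that is continuous in time. A change of time multiplies $Q$ and $g$ by its derivative, so the data of the prelude can be made to vanish at the ends of each period. Between the prelude and the game, insert a period of length $\delta$ on which $Q$ and $g$ grow linearly from zero to their values at the start of the game. This period moves bounded characteristics by $O(\delta)$, while $\pi\circ\Theta\neq\mu$ on a neighborhood of $V$. Finally, take the product of the control sets.
\end{remark}

\section{Sheets of the value multifunction}\label{sect:sheets}
In this section the game is smooth. By~(\ref{ineq:apriori}), its characteristic flow from $0$ to $T$ is a diffeomorphism of $Z^\circ$ onto an open subset of $Z^\circ$. The set $\Gamma^\circ\triangleq\Gamma\cap Z^\circ$ is the preimage of the graph of $\Pi\sigma$. Hence it is a $(d-1)$-dimensional submanifold, closed in $Z^\circ$. The terminal distribution $m(T)$ identifies it with an open subset of $\Sigma^\circ$ and thereby orients it.

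We call the connected components of $\Gamma^\circ$ \emph{sheets}. Since $p$ is bounded on $\Gamma$, the projection $\pi:\mathcal{M}\to\Sigma^\circ$ of a sheet is proper and has a degree. For almost every $\mu$, this degree is the sum of the signs of $\det(\partial m(0)/\partial m(T))$ over the solutions in $\mathcal{M}$ with $m(0)=\mu$.

\begin{theorem}\label{th:sheets}
Consider a smooth game with $d\geq3$ states and a closed set $V\subset\Gamma$.
\begin{enumerate}
\item[(i)] If $V$ contains a sheet of nonzero degree, then $V$ is the trace of a selection rule.
\item[(ii)] If $V$ contains the trace of a selection rule, then $V$ contains a sheet. If, in addition, $d\geq4$, then $V$ contains a sheet of nonzero degree.
\end{enumerate}
In particular, for $d\geq4$, the closed traces of selection rules are exactly the closed subsets of $\Gamma$ that contain a sheet of nonzero degree.
\end{theorem}

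We use Whitney's cancellation theorem in the following form. Let $M$, $M'$ be oriented $n$-dimensional submanifolds of $\mathbb{R}^{2n}$, $n\geq3$, which are closed as subsets and meet transversally at finitely many points. Assume that two of these points have opposite signs and lie in one component of $M$ and in one component of $M'$. Then $M$ can be moved by a compactly supported ambient isotopy so that these two points disappear and the rest of the intersection is unchanged. See~\cite[Theorem 6.6]{Mi}; the isotopy is constructed near a single embedded disc, so compactness of $M$ and $M'$ plays no role.

\begin{proof}[Proof of Theorem~\ref{th:sheets}]
(i) Let $\mathcal{M}\subset V$ have nonzero degree, and let $\Psi\in\mathcal{D}$. The map $\pi\circ\Psi^{-1}:\mathcal{M}\to\Sigma^\circ$ is joined to $\pi$ by a homotopy that is constant outside a compact set. Thus it has nonzero degree and is onto. This means that $\Psi(L_\mu)$ meets $\mathcal{M}$ for every $\mu\in\Sigma^\circ$. It remains to apply Theorem~\ref{th:displace} and Proposition~\ref{prop:trace}.

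(ii) By the same two statements, $V$ is not displaceable. Using Sard's theorem, choose $\mu\in\Sigma^\circ$ such that $L_\mu$ meets $\Gamma^\circ$ transversally. The intersection is finite, and the signed number of its points on a sheet is, up to sign, the degree of that sheet. If $d=3$, let $\Psi$ be the identity. If $d\geq4$, apply Whitney's theorem repeatedly in $Z^\circ\cong\mathbb{R}^{2(d-1)}$. This gives $\Psi\in\mathcal{D}$ such that $\Psi(L_\mu)$ meets only sheets of nonzero degree. In both cases $Y\triangleq\Psi(L_\mu)\cap\Gamma^\circ$ is finite.

We claim that $V$ contains one of the sheets meeting $Y$. Otherwise, each of them has a nonempty open subset disjoint from $V$. On a connected manifold of dimension at least two, a compactly supported isotopy can carry any finite set into any nonempty open set. Hence a compactly supported time-dependent vector field on $\Gamma^\circ$ carries $Y$ into $\Gamma^\circ\setminus V$. Extend it to a compactly supported field on $Z^\circ$. Its flow map $\Psi'\in\mathcal{D}$ preserves $\Gamma^\circ$, so
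\[\Psi'(\Psi(L_\mu))\cap\Gamma=\Psi'(Y)\subset\Gamma\setminus V.\]
Thus $V$ is displaceable, a contradiction.
\end{proof}

\begin{corollary}
Let a smooth game with $d\geq3$ states have connected $\Gamma^\circ$. Then the trace of every selection rule is dense in $\Gamma^\circ$. The hypothesis holds if empty states cannot be entered, i.e., if $Q_{i,j}(t,m,u)=0$ whenever $i\neq j$ and $m_j=0$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:sheets}(ii) to the closure of the trace. Under the last condition, (C3) gives $|\dot m_j|\leq Cm_j$. Hence characteristics do not reach the boundary in backward time either, and $m(T)$ maps $\Gamma^\circ$ onto $\Sigma^\circ$.
\end{proof}

The restriction $d\geq4$ in Theorem~\ref{th:sheets} cannot be removed.

\begin{theorem}\label{th:three}
There are a smooth game with three states and a sheet of degree zero whose closure is the trace of a selection rule.
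\end{theorem}

We need two facts from topology. First, any two smoothly embedded closed $2$-discs in a connected $4$-manifold without boundary are related by a compactly supported ambient isotopy~\cite[Chapter 8, Theorem 3.1]{Hi}. Second, the Whitehead link in the $3$-sphere consists of two unknotted circles with linking number zero, and these circles do not bound disjoint smoothly embedded discs in the $4$-ball. The obstruction is the Sato--Levine invariant~\cite{Co},~\cite{Sa}.

\begin{proof}[Proof of Theorem~\ref{th:three}]
Let $\mathbb{B}_r$ be the closed disc of radius $r$ about $\bar m$ in the plane of $\Sigma^3$. Put $D\triangleq\bar m+\frac14(\Sigma^3-\bar m)$, and choose $r<r'<r''$ with
\[\mathbb{B}_r\subset\operatorname{int}D,\qquad D\subset\operatorname{int}\mathbb{B}_{r'},\qquad\mathbb{B}_{r''}\subset\Sigma^\circ.\]
Place the Whitehead link in the boundary of the $4$-ball $\mathbb{B}_r\times\{\|p\|\leq1\}$ so that one component is $\{\bar m\}\times\{\|p\|=1\}$. The other one, $\gamma$, can be taken in the complementary solid torus $\partial\mathbb{B}_r\times\{\|p\|<1\}$. As the linking number is zero, $\pi(\gamma)$ has winding number zero about $\bar m$. Being unknotted, $\gamma$ bounds a properly embedded smooth disc in $\mathbb{B}_r\times\{\|p\|<1\}$. We may assume that near $\gamma$ this disc consists of radial segments with constant $p$. Prolong these segments up to $\partial\mathbb{B}_{r''}\times E$, and denote the enlarged disc by $\Delta$.

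Take a closed disc $\Delta_0\subset\Sigma^\circ\times\{0\}$ and $\Psi_0\in\mathcal{D}$ with $\Psi_0(\Delta_0)=\Delta$. By Lemma~\ref{lm:approx}, there is a realizable $\Theta$ such that $\Theta\circ\Psi_0^{-1}$ is as $C^1$-close to the identity on $\Delta$ as we wish. The image of the inner disc then stays over $\operatorname{int}D$. The image of each radial segment crosses $\partial D\times E$ exactly once, and it crosses $\partial\mathbb{B}_{r'}\times E$ exactly once and transversally. Consequently,
\[\mathcal{M}\triangleq\Theta(\Delta_0)\cap(\operatorname{int}D\times E)\]
is connected, while $\Delta'\triangleq\Theta(\Delta_0)\cap(\mathbb{B}_{r'}\times E)$ is a smooth disc. The boundary of $\Delta'$ is isotopic in $\partial\mathbb{B}_{r'}\times E$ to the radial copy of $\gamma$. The degree of $\pi:\mathcal{M}\to\operatorname{int}D$ is the winding number of $\pi(\partial\Delta')$, which is zero.

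The game has two parts. First, during a period of length $\ln4$, we set $Q_{i,j}=\frac13-\delta_{ij}$ and $g=0$. Here $\dot m=\bar m-m$ and $\dot p=p$, so $\Sigma^3$ is contracted onto $D$. The second part is a time shift of the prelude realizing $\Theta$. Finally, $\sigma=0$. Then, for some $c'>0$,
\[\Gamma=A\bigl(\Theta(\Sigma^3\times\{0\})\cap(D\times E)\bigr),\qquad A(m,p)\triangleq(\bar m+4(m-\bar m),c'p).\]
Since $\Theta(\partial\Delta_0)$ misses $D\times E$, the set $A(\mathcal{M})$ is open and closed in $\Gamma^\circ$. Thus it is a sheet of degree zero.

Suppose that its closure is displaceable. Conjugating by $A$, we get $\mu\in\operatorname{int}D$ and a diffeomorphism $\Psi$ with compact support in $\operatorname{int}D\times E$ such that $\Psi(L_\mu)\cap\mathcal{M}=\varnothing$. For large $R$, the discs $\Delta'$ and $\Psi(\{\mu\}\times\{\|p\|\leq R\})$ are disjoint and properly embedded in the $4$-ball $\mathbb{B}_{r'}\times\{\|p\|\leq R\}$. Their boundaries form the Whitehead link, which is impossible. Theorem~\ref{th:displace} and Proposition~\ref{prop:trace} complete the proof.
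\end{proof}

\section{Existence of a value function}\label{sect:function}
Now the game is fixed, and the selection may depend on all its data. Theorems~\ref{th:two} and~\ref{th:none} show that a set of admissible transitions guarantees a value function if and only if all these transitions join the same two states.

\subsection{Transitions between two states}
\begin{theorem}\label{th:two}
Let a game satisfy (C1)--(C3), and let $Q_{i,j}\equiv0$ whenever $i\neq j$ and $\{i,j\}\neq\{1,2\}$. Then the game has a value function. If $d=2$, this function can be chosen Borel. Moreover, for smooth games with $d=2$, the choice of the solution with the greatest $m_1(T)$ is a single-valued selection rule.
\end{theorem}

The masses $m_3,\ldots,m_d$ do not move, so we fix them. Put $c\triangleq m_1+m_2$, $x\triangleq m_1\in[0,c]$ and $q\triangleq\phi_1-\phi_2$. The Hamiltonian is a function of $(t,x,q)$. With
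\[B\triangleq xH_1+(c-x)H_2,\qquad f\triangleq H_2-H_1,\qquad S\triangleq\sigma_1-\sigma_2,\]
the game reduces to the system
\begin{equation}\label{eq:planar}
\dot x\in\partial_qB(t,x,q),\qquad\dot q=f(t,x,q),\qquad q(T)=S(x(T)).
\end{equation}
The functions $B$ and $f$ are Lipschitz in $q$, and they are Lipschitz in $x$ for bounded $q$. Further, $B$ is convex in $q$, nondecreasing in $q$ at $x=0$ and nonincreasing in $q$ at $x=c$.

We begin with the case of a Lipschitz velocity. The solutions singled out in the next lemma are analogous to the extremal backward characteristics of a convex conservation law~\cite{Da}. The proof uses the Pr\"ufer angle.

\begin{lemma}\label{lm:greatest}
Let $b(t,x,q)$ be bounded, piecewise continuous in $t$, locally Lipschitz in $(x,q)$ uniformly in $t$, and nondecreasing in $q$. Assume that $b(t,0,q)\geq0\geq b(t,c,q)$. Replace the inclusion in~(\ref{eq:planar}) by $\dot x=b(t,x,q)$. Then, among the solutions with $x(t_0)=x_0\in[0,c]$, exactly one has the greatest $x(T)$. Its restriction to any interval $[t,T]$ has the same property for the position $(t,x(t))$.
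\end{lemma}
\begin{proof}
Extend $b$, $f$, $S$ to $x\in\mathbb{R}$ by means of the nearest point of $[0,c]$. This interval is forward invariant. Let $(x(t,y),q(t,y))$ be the trajectory that ends at $(y,S(y))$. It is continuous in $y$, and $x(t,y)-y$ is bounded. Hence the equation $x(t_0,y)=x_0$ has a greatest root $y_0$, and $x(t_0,y)>x_0$ for $y>y_0$. It suffices to show that $x(t,y)>x(t,y_0)$ on the strip $[t_0,T]\times(y_0,\infty)$.

By uniqueness for ODEs, the vector $(\Delta x,\Delta q)\triangleq(x,q)(t,y)-(x,q)(t,y_0)$ does not vanish on the strip. So it has a continuous polar angle $\theta(t,y)$. We have $\Delta x>0$ if $t=t_0$, if $t=T$, or if $y$ is large. These points form a connected set, and we normalize $\theta$ so that $|\theta|<\pi/2$ on it.

For fixed $y$, the vector $(\Delta x,\Delta q)$ solves a linear system whose coefficients $a_{kl}(t)$ are bounded difference quotients of $b$ and $f$. Monotonicity of $b$ gives $a_{12}\geq0$. Therefore,
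\[\dot\theta=a_{21}\cos^2\theta+(a_{22}-a_{11})\sin\theta\cos\theta-a_{12}\sin^2\theta\leq C|\cos\theta|.\]
By comparison, each of the inequalities $\theta<\pi/2$ and $\theta\leq-\pi/2$ persists in forward time. The first holds at $t_0$, and the second fails at $T$. Thus $|\theta|<\pi/2$ on $[t_0,T]$, i.e., $\Delta x>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
The statement on smooth games is Lemma~\ref{lm:greatest} with $b=\partial_qB$. We turn to the general case.

\emph{Step 1. Approximation.} Let $B_k$ be the convolution of $B$ in $q$ with a nonnegative mollifier of width $1/k$. Lemma~\ref{lm:greatest} applies to $b=\partial_qB_k$. Call the solutions that it singles out $k$-curves. They are bounded and Lipschitz uniformly in $k$. If two $k$-curves have the same $x$ at some time, they have the same $q$ at that time.

Along a subsequence, the closure of the union of the graphs of the $k$-curves converges in the Hausdorff metric to a compact set $K\subset[0,T]\times[0,c]\times\mathbb{R}$. This set projects onto $[0,T]\times[0,c]$. Call a solution of~(\ref{eq:planar}) on an interval $[a,T]$ \emph{admissible} if its graph lies in $K$. The subgradient inequality is preserved under uniform convergence of $(x,q)$ and weak convergence of $\dot x$. Hence, by the Arzel\`a--Ascoli theorem, an admissible curve starts at every point of $K$, and the family of admissible curves is compact. It is also closed under concatenation.

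\emph{Step 2. One-sided continuity.} Consider two $k$-curves or two admissible curves $(x,q)$ and $(x',q')$. Put $\Delta x\triangleq x'-x$, $\Delta q\triangleq q'-q$. By convexity, with $B_k$ in place of $B$ for $k$-curves,
\[\dot x'\Delta q\geq B(t,x',q')-B(t,x',q),\qquad\dot x\,\Delta q\leq B(t,x,q')-B(t,x,q).\]
So, with $C$ independent of $k$,
\begin{equation}\label{ineq:pair}
\Delta\dot x\,\Delta q\geq-C|\Delta x|,\qquad|\Delta\dot q|\leq C(|\Delta x|+|\Delta q|).
\end{equation}
We claim that for every $\eta>0$ there is $\delta>0$ such that
\begin{equation}\label{ineq:onesided}
(t,x,q),\,(t,x',q')\in K,\quad0<x'-x<\delta\quad\Longrightarrow\quad q'-q\geq-\eta.
\end{equation}
If this fails for some $\delta$, then for large $k$ there are two $k$-curves with $0<\Delta x<\delta$ and $\Delta q<-\eta$ at a common time. Indeed, approximate the two points by points of $k$-curves and take the later of the two times. Put $\eta_1\triangleq\eta e^{-CT}/2$. As long as $\Delta q\leq-\eta_1$, the difference $\Delta x$ cannot vanish, and~(\ref{ineq:pair}) yields
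\[0<\Delta x\leq\delta_1\triangleq\delta e^{CT/\eta_1},\qquad|\Delta q|\geq2\eta_1-CT\delta_1.\]
If $\delta$ is small, the last bound exceeds $\eta_1$, so these estimates hold up to time $T$. For small $\delta$ they contradict the uniform continuity of $S$. This proves~(\ref{ineq:onesided}).

\emph{Step 3. Curves that touch.} Let two admissible curves on $[a,T]$ satisfy $\Delta x(t_1)=0$ and $\Delta q(t_1)>0$. We claim that $\Delta x=0$ and $\Delta q>0$ on $[a,t_1]$.

Let $[\tau,t_1]$ be the largest interval ending at $t_1$ on which $\Delta x=0$. On it, $\Delta q>0$ by~(\ref{ineq:pair}) and Gronwall's inequality. Suppose that $\tau>a$. On a left neighborhood of $\tau$ we have $\Delta q>\eta$ for some $\eta>0$, and $|\Delta x|$ is less than the corresponding $\delta$. Then~(\ref{ineq:onesided}), with the two curves interchanged, excludes $\Delta x<0$. Now~(\ref{ineq:pair}) gives $\Delta\dot x\geq-C\Delta x/\eta$. Since $\Delta x(\tau)=0$, it follows that $\Delta x=0$ on this neighborhood, contrary to the choice of $\tau$.

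\emph{Step 4. Choice of $q$.} For $(t,x,q)\in K$, let $a(t,x,q)$ be the earliest initial time of an admissible curve through this point. By compactness, this time is attained, and the function $a$ is lower semicontinuous. Let $P(t,x)$ be the greatest minimizer of $a(t,x,\cdot)$. We claim that an admissible curve with $q(t_0)=P(t_0,x(t_0))$ satisfies $q(t_1)=P(t_1,x(t_1))$ for all $t_1>t_0$.

By concatenation, we may assume that the curve starts at the time $a_0\triangleq a(t_0,x(t_0),q(t_0))$. Let $(x',q')$ be an admissible curve through $(t_1,x(t_1),P(t_1,x(t_1)))$ with the earliest initial time $a_1$. The definition of $P$ at $t_1$ gives $a_1\leq a_0$. Suppose that $q'(t_1)\neq q(t_1)$. By Step 3, $x'=x$ on $[a_0,t_1]$, and $q'-q$ has a constant nonzero sign there. The definition of $P$ at $t_0$ now gives $a_1=a_0$ and $q'(t_0)<q(t_0)$. Therefore, $q(t_1)$ also minimizes $a(t_1,x(t_1),\cdot)$, while $q(t_1)>q'(t_1)$. This contradicts the definition of $P$ at $t_1$.

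\emph{Step 5. Choice of $\phi$.} An admissible curve determines the solution of the game with
\[\phi(t)=\sigma(m(T))+\int_t^TH(r,x(r),q(r))\,dr.\]
The vectors $\phi(t)$ obtained from the admissible curves starting at $(t,x,P(t,x))$ form a nonempty compact set. As in Markov selection~\cite{Kr}, we maximize successively and let $\Phi(t,m)$ be its lexicographic maximum. By Step 4, a maximizing curve remains on the graph of $P$. Its restriction to a later interval is again maximizing, since otherwise concatenation would improve it. Hence $\Phi$ is a value function.

Finally, let $d=2$. The set $\{P\geq\kappa\}$ is the coincidence set of the lower semicontinuous functions $\min_qa$ and $\min_{q\geq\kappa}a$, where $\min\varnothing=+\infty$. So $P$ is Borel. The maximum of $\phi_1(t)$ over the admissible curves from a point of $K$ is upper semicontinuous in that point. Thus $\Phi_1$ and $\Phi_2=\Phi_1-P$ are Borel.
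\end{proof}

\subsection{Other transition graphs}
One could hope to obtain a value function by letting the players coordinate on public random signals. This leads to the following notion, which is related to the fully Markov equilibria discussed in~\cite[Remark 2.10]{La}.

\begin{definition}
A function $\Phi:[0,T]\times\Sigma^d\to\rd$ is a \emph{randomized value function} if $\Phi(T,\cdot)=\sigma$ and, for every $(s,\mu)$, some filtered probability space carries an adapted process $m(\cdot)$ with absolutely continuous paths and $m(s)=\mu$ such that
\begin{itemize}
\item $\phi(t)\triangleq\Phi(t,m(t))$ is a bounded adapted c\`adl\`ag process;
\item almost surely, the inclusion in~(\ref{eq:char}) holds for a.e. $t$;
\item $\phi(t)+\int_s^tH(r,m(r),\phi(r))\,dr$ is a martingale.
\end{itemize}
\end{definition}
Right continuity ensures that $\Phi$ gives the continuation value at stopping times too. Every value function is a randomized value function.

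\begin{theorem}\label{th:none}
Let $i_1\neq j_1$, $i_2\neq j_2$ be states with $\{i_1,j_1\}\neq\{i_2,j_2\}$. There is a smooth game, with data continuous in time, in which only the transitions $i_1\to j_1$ and $i_2\to j_2$ occur and which has no randomized value function.
\end{theorem}
\begin{proof}
The game has three periods. The last one forces $\Phi$ to jump, and the second one turns the jump around. The first one then requires two different values at the point of the jump.

\emph{Step 1. The game.} The vectors $v_k\triangleq e^{j_k}-e^{i_k}$ are linearly independent. Choose $\zeta\in\rd$ with $v_1\zeta=v_2\zeta=1$. Let $\varepsilon>0$ be small, and put
\[U\triangleq[0,1],\qquad h(q)\triangleq\ln(1+e^q),\qquad\alpha\triangleq h',\qquad\hat m\triangleq\bar m+8\varepsilon(v_1+v_2).\]
On $[0,1]$ take $k=2$, and on $[2,3]$ take $k=1$. On these periods the only transition is $i_k\to j_k$, with the rate $\varepsilon u$. The running reward is $-\varepsilon[u\ln u+(1-u)\ln(1-u)]$ in the state $i_k$ and zero elsewhere. Thus $H_{i_k}=\varepsilon h(v_k\phi)$, and the other entries of $H$ vanish.

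On $[1,2]$ there is neither control nor reward. We require the curves
\[m^y(1+\tau)\triangleq\bar m+8\varepsilon\tau(v_1+v_2)+y\Bigl(v_2\cos\frac{\pi\tau}{2}-v_1\sin\frac{\pi\tau}{2}\Bigr),\qquad|y|\leq4\varepsilon,\]
to solve the Kolmogorov equation. Their velocity has the form $w_1v_1+w_2v_2$, where the $w_k$ are affine functions of $(t,m)$ with values in $(\varepsilon,15\varepsilon)$ on these curves. So we put $Q_{i_k,j_k}\triangleq w_k/m_{i_k}$ near the curves and use a cutoff to get smooth nonnegative rates of order $\varepsilon$. This period carries $\bar m+yv_2$ to $\hat m-yv_1$.

Let $S$ be smooth, nondecreasing, constant on $(-\infty,-1]$ and on $[1,\infty)$, and such that $S(z)=20z$ for $|z|\leq1/10$. The terminal reward is the smooth function
\[\sigma(m)\triangleq S(\xi(m))\zeta,\qquad\xi(m)\triangleq\varepsilon^{-1}\ln(\hat m_{i_1}/m_{i_1}).\]
A change of time whose derivative vanishes at $t=1,2$ makes the data continuous. It does not affect the existence of a randomized value function, so we keep the original time.

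Suppose that $\Phi$ is a randomized value function, and fix a corresponding process for each position. Since $\|H\|\leq C\varepsilon(1+\|\phi\|)$ and $\sigma$ is bounded independently of $\varepsilon$, all these processes satisfy
\begin{equation}\label{eq:almost_mart}
\phi(t)=\mathbb{E}[\sigma(m(3))\mid\mathcal{F}_t]+O(\varepsilon)
\end{equation}
uniformly. On the first and third periods, with $q\triangleq v_k\phi$, the process $q-\varepsilon\int h(q)dt$ is a martingale. If two bounded processes $q,q'$ have this property, then, by integration by parts,
\begin{equation}\label{eq:Lambda}
\Lambda\cdot(q'-q)\text{ is a martingale},\qquad\Lambda\triangleq\exp\Bigl(-\varepsilon\int\frac{h(q')-h(q)}{q'-q}\,dt\Bigr)\in[e^{-\varepsilon},1].
\end{equation}
Here the integral starts at the initial time, and the quotient means $\alpha(q)$ when $q'=q$.

\emph{Step 2. The third period.} The line through $\hat m$ parallel to $v_1$ is invariant. We use $\xi$ as a coordinate on its part in $\Sigma^d\cap\{m_{i_1}>0\}$ and write $F(t,\xi)\triangleq v_1\Phi(t,m)$. The paths satisfy
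\begin{equation}\label{eq:xi}
\dot\xi=\alpha(F(t,\xi)).
\end{equation}
Run the processes from $(t,\xi)$ and $(t,\xi')$, $\xi<\xi'$, independently. Stop them when they first meet, or at time $3$ if they do not meet. At that time $q'-q\geq0$. Optional stopping in~(\ref{eq:Lambda}) shows that $F(t,\cdot)$ is nondecreasing.

Consequently, the distance between two solutions of~(\ref{eq:xi}) with distinct initial points does not decrease. The convex hulls of the supports of the laws of $\xi(3)$ are therefore disjoint for distinct values of $\xi(2)$. Hence $z\triangleq\xi(3)$ is deterministic for all but countably many values of $\xi(2)$. In that case~(\ref{eq:Lambda}) shows that $q$ is the solution of $\dot q=\varepsilon h(q)$, $q(3)=S(z)$.

Suppose that $\xi<\xi'$ are two such initial points and that $|F(2,\cdot)|\leq1$ at both. Then $z<z'$, and $|q|,|q'|<2$ on $[2,3]$. So $q'(3)-q(3)=20(z'-z)$, and~(\ref{eq:Lambda}) gives $q'-q\geq20e^{-\varepsilon}(z'-z)$. The derivative of $\alpha$ exceeds $1/10$ on $[-2,2]$. Thus
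\[\xi'-\xi=z'-z-\int_2^3(\alpha(q')-\alpha(q))\,dt\leq(1-2e^{-\varepsilon})(z'-z)<0,\]
a contradiction. Hence the interval $\{\xi:|F(2,\xi)|\leq1\}$ is at most countable, so it has at most one point. Since $0<\dot\xi<1$, estimate~(\ref{eq:almost_mart}) gives $F(2,-2)<-1$ and $F(2,1)>1$. We obtain $\xi_*\in[-2,1]$ such that $F(2,\xi)<-1$ for $\xi<\xi_*$ and $F(2,\xi)>1$ for $\xi>\xi_*$.

\emph{Step 3. The second period.} Put $G(y)\triangleq v_2\Phi(1,\bar m+yv_2)$. As $v_1\sigma=v_2\sigma$, estimate~(\ref{eq:almost_mart}) yields
\[G(y)=v_1\Phi(2,\hat m-yv_1)+O(\varepsilon),\qquad|y|\leq4\varepsilon.\]
The function $y\mapsto\xi(\hat m-yv_1)$ is decreasing. It equals $\xi_*$ at a point $y_*$ with $|y_*|\leq2\varepsilon$, because $|a-b|\leq|\ln a-\ln b|$ on $(0,1]$. Therefore, for $|y|\leq4\varepsilon$,
\begin{equation}\label{ineq:jump}
G(y)>1/2\ \text{ if }y<y_*,\qquad G(y)<-1/2\ \text{ if }y>y_*.
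\end{equation}

\emph{Step 4. The first period.} On the invariant line $m=\bar m+yv_2$ we use the coordinate $\eta\triangleq\varepsilon^{-1}\ln((\bar m_{i_2}-y_*)/m_{i_2})$. It increases with $y$, vanishes at $y_*$ and satisfies $\dot\eta=\alpha(q)$. Given $\kappa\in\{0,1/2\}$, define deterministic functions by
\[\dot q^\circ=\varepsilon h(q^\circ),\qquad q^\circ(1)=\kappa,\qquad\eta^\circ(t)\triangleq-\int_t^1\alpha(q^\circ(r))\,dr.\]
Consider the process starting at time $0$ from $\eta(0)=\eta^\circ(0)$. Then $|\eta(1)|\leq1$, whence $|y(1)|\leq3\varepsilon$. By~(\ref{ineq:jump}), $(q(1)-\kappa)\eta(1)\leq0$. Using the martingale $\Lambda(q-q^\circ)$ from~(\ref{eq:Lambda}) and integrating by parts, we get
\[0\geq\mathbb{E}\bigl[\Lambda(1)(q(1)-\kappa)(\eta(1)-\eta^\circ(1))\bigr]=\mathbb{E}\int_0^1\Lambda\,(q-q^\circ)(\alpha(q)-\alpha(q^\circ))\,dt.\]
Since $\alpha$ is strictly increasing, almost surely $q=q^\circ$ for a.e. $t$. Thus $\eta=\eta^\circ$, $y(1)=y_*$, and the martingale has mean zero. At $t=1$ this reads $(G(y_*)-\kappa)\,\mathbb{E}\Lambda(1)=0$. So $G(y_*)$ equals both $0$ and $1/2$, a contradiction.
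\end{proof}

\section*{Appendix. Approximation of diffeomorphisms by preludes}
Here we prove Lemma~\ref{lm:approx}. Call a vector field on $Z$ \emph{elementary} if it has the form
\[X(m,p)=\bigl(w(m)-\rho(m)\beta(\langle\ell,p\rangle)\ell,\ f(m)\bigr).\]
Here $w,f:\Sigma^d\to E$ and $\rho:\Sigma^d\to[0,\infty)$ are smooth with compact supports in $\Sigma^\circ$, and $\ell\in E$ is a unit vector. The function $\beta$ is smooth, nondecreasing, and constant on $(-\infty,-R]$ and on $[R,\infty)$ for some $R$. Denote the flow of $X$ by $e^{tX}$. Let $\mathcal{S}_0$ be the semigroup generated by the maps $e^{tX}$ with $t\geq0$ and $X$ elementary.

\begin{lemma}\label{lm:elementary}
Every element of $\mathcal{S}_0$ is realizable.
\end{lemma}
\begin{proof}
Let $\Theta=e^{t_NX_N}\circ\cdots\circ e^{t_1X_1}$. Going backward from $0$, assign to $X_1,\ldots,X_N$ consecutive periods of lengths $t_1,\ldots,t_N$. On the period of a field $X$, let $h$ be a primitive of $\beta$, and put $U\triangleq[-R,R]$,
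\begin{align*}
Q_{i,j}(t,m,u)&\triangleq\lambda(m_j-\delta_{ij})-w_j(m)+\rho(m)\beta(u)\ell_j,\\
g(t,i,m,u)&\triangleq e^{\lambda t}\bigl[\rho(m)(h(u)-u\beta(u))+f_i(m)\bigr].
\end{align*}
The rows of $Q$ sum to zero. As $w$ and $\rho$ vanish near the boundary, one large $\lambda$ makes all off-diagonal entries nonnegative on all periods. Since $h(r)=\max_{u\in U}[h(u)+\beta(u)(r-u)]$, we have
\[H_i=\lambda(m\phi-\phi_i)-\langle w(m),\phi\rangle+e^{\lambda t}\bigl[\rho(m)h(e^{-\lambda t}\langle\ell,\phi\rangle)+f_i(m)\bigr].\]
This Hamiltonian is smooth, and its characteristics satisfy
\[\dot m=-w(m)+\rho(m)\beta(\langle\ell,e^{-\lambda t}p\rangle)\ell,\qquad\dot p=\lambda p-e^{\lambda t}f(m).\]
So $(m,e^{-\lambda t}p)$ moves along $-X$. Therefore, $\Theta(m(0),p(0))=(m(a),e^{-\lambda a}p(a))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:approx}]
All limits below are in $C^1$ on compact sets. The closure $\mathcal{S}$ of $\mathcal{S}_0$ is a semigroup. Let $\mathcal{X}$ be the space of bounded smooth fields on $Z$ that vanish for $m$ outside a compact subset of $\Sigma^\circ$, and put
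\[\mathcal{K}\triangleq\{X\in\mathcal{X}:e^{tX}\in\mathcal{S}\text{ for all }t\geq0\}.\]
This set is closed in $\mathcal{X}$ by continuous dependence for ODEs. It is a convex cone by the product formula $e^{t(X+Y)}=\lim_k(e^{tX/k}\circ e^{tY/k})^k$. The fields $\pm(w,0)$ and $\pm(0,f)$ are elementary, so $\mathcal{K}$ is invariant under push-forward by their flows.

Let $O$ be a ball with closure in $\Sigma^\circ$, and let $\ell,v\in E$ be unit vectors. Since $\dim E\geq2$, a one-parameter group of rotations carries $-\ell$ to $v$. This is the only place where $d\geq3$ is used. Choose $w$ that generates these rotations on $O$, about its center. The flow of $(w,0)$ does not change $p$. Pushing forward the elementary fields $(-\rho\beta(\langle\ell,p\rangle)\ell,0)$, we see that $\mathcal{K}$ contains all fields
\[\bigl(\rho(m)\beta(\langle\ell,p\rangle)v,\ 0\bigr),\qquad\rho\geq0,\quad\operatorname{supp}\rho\subset O.\]
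As $v$ can be replaced by $-v$, the cone $\mathcal{K}$ contains their linear span.

By a partition of unity, the functions $\rho$ span all smooth functions with compact support in $\Sigma^\circ$. On a bounded interval, each polynomial is a difference of two admissible functions $\beta$. The powers of linear forms span the polynomials in $p$. By the Weierstrass theorem, $\mathcal{K}$ thus contains every field $(X^1,0)\in\mathcal{X}$.

Now let $X=(X^1,X^2)$ be smooth with compact support in $Z^\circ$. Choose $f$ with $f(m)=m-\bar m$ near $\pi(\operatorname{supp}X)$, and let $\Upsilon(m,p)\triangleq(m,p+f(m))$ be the time-one map of $(0,f)$. The push-forward of $(X^2\circ\Upsilon,0)$ by $\Upsilon$ is $(X^2,X^2)$. Hence
\[X=(X^1-X^2,0)+(X^2,X^2)\in\mathcal{K}.\]
Freezing a time-dependent field on short intervals, we conclude that $\mathcal{D}\subset\mathcal{S}$. It remains to apply Lemma~\ref{lm:elementary}.
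\end{proof}

\end{document}
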